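# On the maximum capacity augmenting path algorithm and k-splittable flows

Claude

*Autonomous unpublished manuscript*

**Abstract**

The maximum capacity augmenting path algorithm builds a flow greedily, one widest path at a time. Its classical analysis measures progress in terms of the number of edges. We ask what can be said in terms of the number of paths. How does the greedy flow compare with the best flow on $k$ paths, and how many paths does the greedy flow itself need?

We answer both questions for the usual implementation by Dijkstra labeling, with worst-case tie-breaking. In undirected graphs, $k$ iterations reach at least a fraction $1-1/e$ of the maximal $k$-splittable flow value. In directed graphs, the fraction guaranteed after $N$ iterations is $\Theta(\min\{N/k,\,k^{-1/3}\})$, however large $N$ is. The directed flow obtained in $k$ iterations needs $k^{(1/2+o(1))k}$ paths in the worst case. Weaker forms of both negative results hold for every tie-breaking in the labeling, even in acyclic planar graphs.

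## 1 Introduction

A flow is $k$-splittable if it is the sum of flows on $k$ paths. Baier, Köhler, and Skutella [3] introduced this notion and obtained their first approximation results from the maximum capacity augmenting path algorithm. They showed that after two iterations the flow is at least as large as any 2-splittable flow, and that it can be decomposed into three paths and a circulation. They also named two obstacles to going further. Three iterations may reach only $9/10$ of the best flow on three paths, and a single augmentation may double the number of paths in a decomposition.

In this paper we determine how large these two obstacles are. Experience with greedy algorithms suggests that $k$ iterations should reach a constant fraction of the best flow on $k$ paths, all the more because residual arcs allow earlier choices to be undone. The doubling example suggests that about $2^k$ paths should suffice. In directed graphs, both expectations are wrong.

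**Problem definition and notation.** A network is a directed or undirected graph $G=(V,E)$ with source $s$, target $t$, and capacities $u_e>0$. Parallel edges are allowed. Our examples have rational capacities, which can be scaled to integers. We write $\mathrm{OPT}_k$ for the maximal value of a feasible $k$-splittable $s$-$t$-flow. Logarithms are to base 2, and $a^+:=\max\{a,0\}$.

An edge carrying flow $x_e$ from $v$ to $w$ gives a residual arc $vw$ of capacity $u_e-x_e$. It also gives a residual arc $wv$, of capacity $x_e$ in the directed case and $u_e+x_e$ in the undirected case. The *width* of a residual path is its smallest arc capacity. The *label* of a node is the maximal width of a path from $s$ to this node; $s$ has label $\infty$.

Throughout, *the algorithm* is the following implementation of the maximum capacity rule, which is also the one used in [3]. It starts with the zero flow. In iteration $j$ it chooses a simple residual $s$-$t$-path $P_j$ *each of whose initial segments is a widest path to its last node*. It then augments by the width $f_j$ of $P_j$.

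These are exactly the paths found by Dijkstra labeling, which repeatedly picks an arc $vw$ from a labeled to an unlabeled node, maximizing the minimum of the label of $v$ and the capacity of $vw$. To obtain a given such path, break ties in favor of its arcs. A *run* is any execution of the algorithm. We set $f_j:=0$ after termination and $F_N:=f_1+\dots+f_N$.

We study two quantities. The first is $\rho(k,N)$, the infimum of $F_N/\mathrm{OPT}_k$ over all runs in directed networks with $\mathrm{OPT}_k>0$. The second is $p(k)$, the least number such that, in every run in a directed network, the flow after $k$ iterations is the sum of a $p(k)$-splittable flow and a circulation.

**Related results from the literature.** The maximum capacity rule is due to Edmonds and Karp [5]. Each iteration closes at least a fraction $1/|E|$ of the gap to the maximal flow value; see [1, Chapter 7.3]. Queyranne [9] showed that the algorithm need not terminate for irrational capacities. This rules out reaching $\mathrm{OPT}_k$ exactly in a number of iterations depending only on $k$. It does not rule out reaching $(1-\varepsilon)\mathrm{OPT}_k$, because convergence in any fixed network is geometric.

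The bounds in terms of $k$ that we are aware of are those of [3]: $\rho(k,2)\ge 2/k$ for $k\ge2$, $\rho(3,3)\le 9/10$, and $p(2)\le 3$. The same paper gives a different algorithm with performance ratio $1/2$ for the maximal $k$-splittable flow problem. Koch and Spenke [8] prove hardness of approximation for every constant $k\geq 2$. We use $\mathrm{OPT}_k$ only as a benchmark, since the flows studied here are in general not $k$-splittable.

The closest negative results concern the greedy heuristic for decomposing a given flow, which removes widest paths and never uses backward arcs. Hartman et al. [6] show that it can use $\Omega(\sqrt{|E|})$ times more paths than necessary. Cáceres et al. [4] improve this to $\Omega(|E|/\log|E|)$. In their example, one wide path saturates many edges and leaves only narrow paths behind. We use this idea too, but must also deal with the wide residual arcs that such a path creates. Our lower bound on $p(k)$ rests on the ill-conditioned matrices of Håstad [7] and of Alon and Vũ [2].

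**Contribution of this paper.** In Section 2 we show that $F_N\ge(1-e^{-N/k})\mathrm{OPT}_k$ in undirected networks. Our main result is that, in directed networks, for all $k,N\ge1$,

$$\tfrac13\min\{N/k,\;k^{-1/3}\}\;\le\;\rho(k,N)\;\le\;48\min\{N/k,\;k^{-1/3}\}.$$

Thus $\lceil k^{2/3}\rceil$ iterations raise the guarantee from order $1/k$ to order $k^{-1/3}$. No number of iterations depending only on $k$ raises its order any further. In contrast, geometric convergence is restored if each augmentation is rounded down to a power of two.

In Section 3 we prove that $p(k)=k^{(1/2+o(1))k}$. The upper bound holds for every augmenting path rule.

The tight examples in Sections 2 and 3 use unfavorable tie-breaking. In Section 4 we give acyclic planar networks in which *every* run has $F_k=\mathcal O(k^{-1/3}\log k)\,\mathrm{OPT}_k$. We give others in which the run is unique, stops after $k$ iterations, and produces a flow that needs $2^k-1$ paths.

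## 2 The flow value after N iterations

As in [3], we read a cut off the labeling. Let $S_i$ be the set of nodes whose label after $i$ iterations exceeds $f_{i+1}$. Then $s\in S_i$ and $t\notin S_i$. At that time, every residual arc leaving $S_i$ has capacity at most $f_{i+1}$.

**Lemma 1.** *In every run, $f_1\ge f_2\ge\cdots$. This remains true if iterations send less than the full width of their paths.*

*Proof.* Labels do not increase along $P_{i+1}$, so this path never returns to $S_i$ after leaving it. Hence no residual arc leaving $S_i$ gains capacity, and $f_{i+2}\le f_{i+1}$. □

Our guarantees depend on this lemma. We do not claim them for implementations that choose an arbitrary widest $s$-$t$-path.

For every $s$-$t$-cut $S$ and every $\delta\ge0$ we have

$$\mathrm{OPT}_k\;\le\;k\delta+\sum_{e\text{ leaving }S}(u_e-\delta)^+. \tag{1}$$

In the undirected case the sum is over all edges of the cut. To see (1), choose on each path of an optimal solution an edge through which it leaves $S$. At most $k$ edges are chosen, and their total capacity is at least $\mathrm{OPT}_k$.

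### 2.1 Undirected graphs and rounded augmentations

We begin with two situations in which no flow crosses the relevant cut backwards.

**Theorem 2.** *In an undirected network, every run satisfies $F_N\ge(1-e^{-N/k})\,\mathrm{OPT}_k$.*

*Proof.* Let $\delta:=f_{i+1}$. For an edge $e$ of the cut $S_i$, let $x_e$ be its flow out of $S_i$ after $i$ iterations. Then $x_e\ge u_e-\delta$.

If $e$ has never been used, then $x_e=0$. Otherwise, its first use, in some iteration $j\le i$, shows that $u_e\ge f_j\ge\delta$. In both cases $x_e\ge(u_e-\delta)^+$. The values $x_e$ sum to $F_i$, so (1) yields $\mathrm{OPT}_k-F_i\le kf_{i+1}$. By induction, $\mathrm{OPT}_k-F_N\le(1-1/k)^N\mathrm{OPT}_k$. □

The next statement uses the integrality argument familiar from capacity scaling [1, Chapter 7.3].

**Observation 3.** *In a directed network, suppose that iteration $j$ sends only $g_j:=2^{\lfloor\log f_j\rfloor}$ units. Then the flow value after $N$ iterations is at least $(1-e^{-N/(2k)})\,\mathrm{OPT}_k$.*

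*Proof.* Suppose the flow is not maximal after $i$ iterations. Let $j\le i$ be minimal with $g_{j+1}=g_{i+1}$. By Lemma 1, all edge flows after $j$ iterations are multiples of $2g_{i+1}$. Edges entering $S_j$ carry at most $f_{j+1}<2g_{i+1}$ at that time, so they carry nothing. Now (1), with $\delta=f_{j+1}$, gives $\mathrm{OPT}_k\le g_1+\dots+g_j+2kg_{i+1}$. Thus iteration $i+1$ closes at least a fraction $1/(2k)$ of the gap to $\mathrm{OPT}_k$. □

### 2.2 Bounding the loss in directed graphs

Without rounding, many edges entering $S_i$ may each carry a little flow. We bound the effect of these edges by following the run backwards in time.

**Lemma 4.** *In a directed network, every run satisfies $\mathrm{OPT}_k\le kf_{i+1}+2\sqrt i\,F_i$ for all $i\ge0$.*

*Proof.* The case $i=0$ is clear. If $f_i=f_{i+1}$, the claim follows from the one for $i-1$. We can thus assume that $\delta:=f_{i+1}<f_i$.

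Let $e$ range over the edges with exactly one end in $S_i$. Let $r_e(j)$ be the capacity, after $j$ iterations, of the residual arc of $e$ that leaves $S_i$. Set $\tau_{e,j}:=1$ if $P_j$ leaves $S_i$ through $e$, set $\tau_{e,j}:=-1$ if it enters $S_i$ through $e$, and set $\tau_{e,j}:=0$ otherwise. Then

$$r_e(j-1)=r_e(j)+\tau_{e,j}f_j,\qquad \sum_e\tau_{e,j}=1,\qquad r_e(i)\le\delta .$$

Put $q_e(j):=\tau_{e,j+1}+\dots+\tau_{e,i}$, so that $\sum_e q_e(j)=i-j$. We claim that

$$q_e(j)\ge0\quad\text{and}\quad r_e(j)\le\delta+q_e(j)f_{j+1}\qquad\text{for }0\le j\le i. \tag{2}$$

This holds for $j=i$. If it holds for some $j\ge1$, then $f_{j+1}\le f_j$ implies

$$0\le r_e(j-1)\le\delta+q_e(j-1)f_j .$$

Since $\delta<f_j$, the integer $q_e(j-1)$ cannot be negative. This proves (2).

Now consider $M(j):=\sum_e(r_e(j)-\delta)^+$. By (1), it suffices to show that $M(0)\le2\sqrt i\,F_i$. From (2) we get

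$$M(j)\le(i-j)f_{j+1}. \tag{3}$$

Next let $1\le j\le i$, and suppose $P_j$ enters $S_i$ exactly $b$ times. Each edge through which it enters has $q_e(j)=q_e(j-1)+1\ge1$. Hence $b\le i-j$. For such an edge,

$$(r_e(j)-\delta)^+=r_e(j-1)+f_j-\delta\;\ge\;(r_e(j-1)-\delta)^++f_j-\delta .$$

For each of the $b+1$ edges through which $P_j$ leaves, the term in $M(j-1)$ exceeds the term in $M(j)$ by at most $f_j$. Therefore

$$M(j-1)-M(j)\;\le\;(b+1)f_j-b(f_j-\delta)\;\le\; f_j+(i-j)\delta\;\le\;F_i. \tag{4}$$

Let $h:=\lceil\sqrt i\,\rceil\le i$. We apply (4) for $j=1,\dots,h-1$ and (3) for $j=h-1$. As $f_h\le F_i/h$, this gives

$$M(0)\le(h-1)F_i+if_h\le2\sqrt i\,F_i. \qquad\square$$

**Theorem 5.** *In a directed network, every run satisfies $F_N\ge\frac13\min\{N/k,\,k^{-1/3}\}\,\mathrm{OPT}_k$.*

*Proof.* Since $F_N$ is non-decreasing, we can assume that $N\le\lceil k^{2/3}\rceil$. Apply Lemma 4 with $i=N-1$. As $f_N\le F_N/N$, we get $\mathrm{OPT}_k\le(k/N+2k^{1/3})F_N$. □

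### 2.3 Constructing runs that stall

To show that Theorem 5 is tight, we prescribe how the augmenting paths cross a cut. A *crossing pattern* for positive widths $f_1,\dots,f_n$ is a finite set of *cut edges*, each declared forward or backward. Each has a capacity $u_e$ and a vector $\tau_e\in\{0,\pm1\}^n$. We require that

- $\sum_e\tau_e=(1,\dots,1)$, and
- all partial sums $\sum_{l\le j}\tau_{e,l}f_l$ lie in $[0,u_e]$ if $e$ is forward, and in $[-u_e,0]$ if $e$ is backward.

**Lemma 6.** *For every crossing pattern there is a directed network with terminals $v,v'$ and a $v$-$v'$-cut consisting exactly of the given cut edges, in which one can successively augment by $f_1,\dots,f_n$ along simple $v$-$v'$-paths that cross the cut as prescribed by the vectors $\tau_e$.*

*Proof.* Give every cut edge two end nodes of its own, one on each side. Direct forward edges towards the side of $v'$, and backward edges towards the side of $v$.

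For each $j$, list the edges with $\tau_{e,j}\ne0$ so that the signs alternate, starting and ending with $+1$. Join $v$, these crossings, and $v'$ in this order by new edges of capacity $f_j$. None of the new edges crosses the cut. The condition on partial sums makes all augmentations feasible. □

The idea of the construction is as follows. Take a cut with $k^{2/3}$ edges of capacity $k^{1/3}$. A path that zigzags through all of them moves most of their residual capacity to new edges. A slightly narrower path moves most of it again, and so on. Paths of total width $\mathcal O(k^{2/3})$ thereby break the whole capacity into small pieces. The broken cut then prevents the algorithm from using wide paths, while a second cut is broken into still smaller pieces at half the cost.

**Theorem 7.** *For all $k,N\ge1$ there is a directed network with $\mathrm{OPT}_k\ge k$ and a run with $F_N\le48k^{2/3}$.*

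*Proof.* Let $\kappa:=\lceil k^{1/3}\rceil$, $\theta_r:=8^{-r}$, and $X_r:=\kappa4^{-r}$. Choose $R\ge1$ with $8^R\ge N$.

*The stages.* For $r=0,\dots,R-1$ we define a crossing pattern, called stage $r$. The *content* of a cut edge is its current residual capacity towards the target side. We start with $\kappa^2$ forward edges of capacity $\kappa$.

A *sweep* of width $x$ crosses all cut edges of content at least $x$ towards the target side. If there are $n$ of them, it returns in between through $n-1$ new backward edges of capacity $x$. The $n$ old edges thus lose content $x$, and the new ones get content $x$. Stage $r$ performs sweeps of the following widths, and stops as soon as no content is at least $\theta_r$:

- (a) $\kappa/2,\ \kappa/4,\ \dots,\ X_r$ (these are $2r$ sweeps);
- (b) $X_r-\theta_{r+1},\ X_r-2\theta_{r+1},\ \dots,\ \theta_r$;
- (c) $\theta_r,\ \theta_r,\ \dots$

Note that $X_r-\theta_r$ is a non-negative multiple of $\theta_{r+1}$.

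A sweep of type (a) turns $n$ edges of content $2x$ into $2n-1$ edges of content $x$. So after (a) there are at most $\kappa^24^r$ cut edges, all of content $X_r$.

A sweep of type (b) or (c) crosses all $n$ edges of content at least $\theta_r$. It leaves content at most $\theta_{r+1}$ on each of them and creates $n-1$ new edges whose content is its width. Hence the stage stops after at most $\kappa^24^r$ such sweeps, and then all contents are at most $\theta_{r+1}$. The sweeps of types (b) and (c) have total width at most

$$\frac{X_r^2}{2\theta_{r+1}}+\kappa^24^r\theta_r=5\kappa^22^{-r}. \tag{5}$$

*The network.* Realize stage $r$ by Lemma 6 with terminals $v_r,v_{r+1}$, so that the stages are in series. For each forward cut edge of stage $r$, add edges of capacity $\kappa$ from $v_r$ to its tail and from its head to $v_{r+1}$. Add $k$ parallel unit edges from $s$ to $v_0$, and $k$ more from $v_R$ to $t$. Since $\kappa^3\ge k$, there is an integral flow of value $k$. Thus $\mathrm{OPT}_k\ge k$.

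Each sweep of type (b) or (c) gives a path through its own stage. For $j=1,\dots,2(R-1)$, a sweep of type (a) and width $\kappa2^{-j}$ occurs in each of the stages $\lceil j/2\rceil,\dots,R-1$. We concatenate these sweeps into a single path.

We complete every path by its own *entry edge* from $s$ and *exit edge* to $t$, both of capacity equal to its width. A path that enters at $v_r$ has width at least $\theta_r$. By (5), all paths together have width at most $\kappa+10\kappa^2$.

*The run.* Augment along the paths in order of non-increasing width, respecting the order within each stage. We check that the algorithm can make these choices.

Consider the turn of a path $P$ of width $x$ that enters at $v_r$. All entry and exit edges of capacity greater than $x$ are saturated. If $x\ge1$, let $S:=\{s\}$. Otherwise $\theta_{l+1}\le x<\theta_l$ for some $l<r$, and all sweeps of stage $l$ are finished. In this case let $S$ consist of $s$, the stages before $l$, and the source side of stage $l$.

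In both cases every residual arc leaving $S$ has capacity at most $x$, and $s$ is the only node of $P$ in $S$. So all other nodes of $P$ have label at most $x$. Every nontrivial initial segment of $P$ has width exactly $x$, as required.

After the last of these paths, the cut $S$ for $l=R-1$ shows that the next width is at most $\theta_R\le1/N$. By Lemma 1,

$$F_N\le10\kappa^2+\kappa+1\le12\kappa^2\le48k^{2/3}. \qquad\square$$

A network of $k$ parallel unit edges shows that $\rho(k,N)\le N/k$. Together with Theorems 5 and 7, this gives the following result.

**Corollary 8.** *For all $k,N\ge1$, the ratio $\rho(k,N)$ lies between $1/3$ and $48$ times $\min\{N/k,\,k^{-1/3}\}$.*

## 3 The number of paths after k iterations

We first bound the size of a path decomposition independently of the network and of the choice of augmenting paths.

**Theorem 9.** *In a directed network, any flow obtained from the zero flow by $k$ path augmentations is the sum of a circulation and of flows on at most $k^{k/2+1}$ paths.*

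*Proof.* Let $f\in\mathbb R^k_{\ge0}$ list the amounts sent. The flow on edge $e$ is $\sigma_e\cdot f$, where $\sigma_e\in\{0,\pm1\}^k$ records how the paths traverse $e$. Consider the pointed cone

$$K:=\{y\in\mathbb R^k: y\ge0,\ \sigma_e\cdot y\ge0\text{ for all }e\}.$$

Each $y\in K$ defines a non-negative $s$-$t$-flow $(\sigma_e\cdot y)_{e\in E}$ of value $\sum_jy_j$. By Carathéodory's theorem, $f$ is a sum of at most $k$ vectors on extreme rays of $K$.

An extreme ray is determined by $k-1$ linearly independent tight constraints. Appending the all-ones row to them gives a nonsingular $\{0,\pm1\}$-matrix $Q$. By Cramer's rule, the ray contains an integral vector with coordinate sum $|\det Q|$. This is at most $k^{k/2}$ by Hadamard's inequality. The corresponding integral flow decomposes into at most $k^{k/2}$ paths and a circulation. Scaling and adding at most $k$ such decompositions proves the claim. □

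For the lower bound we need sparse unimodular matrices with large inverses. The block $A_0$ in the next proof is a variant of the construction of Håstad [7] and Alon and Vũ [2]. We include a proof of the exact properties that we use.

**Lemma 10.** *Let $h=2^m$ with $m\ge3$, and let $n$ be a positive multiple of $h$. There is an $n\times n$ matrix $A$ with entries in $\{0,\pm1\}$, determinant $\pm1$, and at most $h+1$ non-zero entries per row, such that the first column $y$ of $A^{-1}$ satisfies $y_1\ge\dots\ge y_n\ge0$ and $y_1\ge(\sqrt h/8)^n$.*

*Proof.* Index the coordinates of $\mathbb R^h$ by the subsets $\gamma$ of $[m]:=\{1,\dots,m\}$. For $\alpha\subseteq[m]$ define two 0/1-vectors: $\mu_\alpha(\gamma)=1$ if and only if $\alpha\subseteq\gamma$, and $\pi_\alpha(\gamma)=1$ if and only if $|\alpha\cap\gamma|$ is odd. Expanding $(1-2)^{|\alpha\cap\gamma|}$ gives

$$\pi_\alpha=\sum_{\emptyset\ne\beta\subseteq\alpha}(-2)^{|\beta|-1}\mu_\beta. \tag{6}$$

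Let $\alpha_1,\dots,\alpha_L=[m]$ be the sets with at least three elements, ordered by size. Let $A_0$ have the rows

$$\mu_\beta\ \ (|\beta|\le2),\qquad \mu_{\alpha_1},\qquad \mu_{\alpha_{i+1}}-\pi_{\alpha_i}\ \ (1\le i<L).$$

Its entries lie in $\{0,\pm1\}$. The matrix of all $\mu_\alpha$, ordered by size, is triangular with unit diagonal. By (6), $A_0$ arises from it by subtracting combinations of earlier rows. So $|\det A_0|=1$.

Let $z$ be the column of $A_0^{-1}$ that belongs to the row $\mu_{\alpha_1}$, and put $\xi_i:=\mu_{\alpha_i}\cdot z$. Then $\xi_1=1$ and, by (6),

$$\xi_{i+1}=\sum_{l:\,\alpha_l\subseteq\alpha_i}(-2)^{|\alpha_l|-1}\xi_l .$$

We claim that $|\xi_i|>\sum_{l<i}|\xi_l|$ for all $i$. This is clear for $i=1$. If it holds for $i$, then

$$|\xi_{i+1}|\;\ge\;2^{|\alpha_i|-1}|\xi_i|-2^{|\alpha_i|-2}\sum_{l<i}|\xi_l|\;\ge\;2^{|\alpha_i|-2}|\xi_i|\;\ge\;2|\xi_i|,$$

so it holds for $i+1$. The same inequalities show that $\xi_L=z([m])$ satisfies

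$$\log|\xi_L|\;\ge\;\sum_{\alpha\subseteq[m]}(|\alpha|-2)-m\;\ge\;h(m/2-3).$$

Now place $b:=n/h$ copies of $A_0$ along the diagonal. For $l<b$, put an entry $-1$ in row $\mu_{\alpha_1}$ of copy $l+1$ and column $[m]$ of copy $l$. The resulting matrix has determinant $\pm1$, and $(z,\xi_Lz,\dots,\xi_L^{b-1}z)$ is a column of its inverse. This column has an entry of absolute value $|\xi_L|^b\ge(\sqrt h/8)^n$. Permuting rows and columns and changing signs of columns yields $A$. □

**Theorem 11.** *As $k\to\infty$, we have $p(k)=k^{(1/2+o(1))k}$.*

*Proof.* The upper bound is Theorem 9. For the lower bound, let $k$ be large and let $h$ be a power of two with $k/(2\log k)<h\le k/\log k$. Put $w:=h+1$, and let $n$ be the largest multiple of $h$ with $n\le k-3w-1$. Take $A=(a_{ij})$ and $y$ from Lemma 10. Since $n=(1-o(1))k$, the integer $T:=y_1$ is at least $k^{(1/2-o(1))k}$.

We use the non-increasing sequence of $k$ widths

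$$f:=(2wT,\ \ T+y_1,\dots,T+y_n,\ \ T,\dots,T).$$

Denote the corresponding unit vectors of $\mathbb Z^k$ by $\epsilon_0,\epsilon_1,\dots,\epsilon_n,\eta_1,\eta_2,\dots$. There are at least $3w$ vectors $\eta_l$.

Call $\sigma\in\{0,\pm1\}^k$ *admissible* if all partial sums of the scalar product $\sigma\cdot f$ are non-negative. Call it *null* if, in addition, $\sigma\cdot f=0$. For $i=1,\dots,n$, let $d_i:=\sum_ja_{ij}\in[-w,w]$ and

$$\sigma_i:=\epsilon_0+\sum_{j=1}^na_{ij}\epsilon_j-(\eta_1+\dots+\eta_{2w+d_i}).$$

Then $\sigma_i\cdot f=(Ay)_i$, which is $1$ for $i=1$ and $0$ otherwise. The partial sums start at $2wT$. They then change at most $w$ times, by at most $2T$ each, and finally decrease to $(Ay)_i$. Thus $\sigma_1$ is admissible and $\sigma_2,\dots,\sigma_n$ are null. The vectors $\epsilon_0-(\eta_1+\dots+\eta_{2w})$ and $\eta_1-\eta_l$, for $l>1$, are null as well.

Let $\Lambda$ be the lattice generated by the null vectors. Modulo $\Lambda$ we have $\sigma_i\equiv\sum_ja_{ij}(\epsilon_j-\eta_1)$. The first row $c$ of $A^{-1}$ is integral and has $c_1=T$. Hence

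$$T\sigma_1\;\equiv\;\sum_ic_i\sigma_i\;\equiv\;\epsilon_1-\eta_1\pmod\Lambda .$$

Consequently, $(1,\dots,1)$ is a sum of $T$ copies of $\sigma_1$, some unit vectors, some null vectors, and some negatives of null vectors. Introduce a cut edge of sufficiently large capacity for each summand. It is backward for summands of the last kind and forward for all others.

This is a crossing pattern for $f$. After all $k$ augmentations, at least $T$ forward edges carry flow and no backward edge does. Realize the pattern by Lemma 6, set $t:=v'$, and add edges of capacities $f_1,\dots,f_k$ from a new source $s$ to $v$. The $j$th path starts with the $j$th of these edges. At its turn, no arc leaving $s$ has capacity above $f_j$. So the $k$ augmentations form a run.

In any decomposition of the final flow, the circulation avoids the cut and each path uses exactly one cut edge. At least $T$ paths are therefore needed. □

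## 4 Negative results for every tie-breaking

In this section we construct networks that leave the algorithm no choice until the damage is done.

Let $X$ be a finite set of numbers greater than $\theta\ge0$. A directed network has *schedule $X$ above $\theta$* if

- the first $|X|$ widths are the elements of $X$ in decreasing order,
- the widest $s$-$t$-path is unique in each of these iterations, and
- the next width is at most $\theta$.

Let $H+Z$ arise from $H$ by adding one $s$-$t$ edge of capacity $z$ for each $z\in Z$. Suppose $H$ has schedule $X$ above $\theta$, and $Z$ is a finite set of numbers greater than $\theta$ that is disjoint from $X$. Then $H+Z$ has schedule $X\cup Z$ above $\theta$. We write $O$ for the network with two terminals and no edges. Its schedule is empty.

A *ladder* for sets $B_0,\dots,B_m\subseteq X$ has nodes $a_l,b_l$ for $l=1,\dots,m$, together with $a_0=b_0=s$ and $a_{m+1}=b_{m+1}=t$. We call $\{a_l,b_l\}$ layer $l$. For $l=0,\dots,m$, layers $l$ and $l+1$ are joined by two networks, each of which meets the rest of the ladder only in its terminals:

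- *upper link $l$* leads from $a_l$ to $a_{l+1}$ and has schedule $X\setminus B_l$ above $\theta$;
- *lower link $l$* leads from $b_l$ to $b_{l+1}$ and has schedule $B_l$ above $\theta$.

For $l=1,\dots,m$ there is also a *rung* of capacity $u_l$. It is either a downward edge $a_lb_l$ or an upward edge $b_la_l$. We require that, for all $x\in X$, the *load*

$$\lambda_l(x):=\sum_{y\in B_l,\ y\ge x}y\;-\sum_{y\in B_{l-1},\ y\ge x}y$$

lies in $[0,u_l]$ for a downward rung, and in $[-u_l,0]$ for an upward rung.

Both forming a ladder and forming $H+Z$ preserve the property of being acyclic and planar with both terminals on the outer face.

**Lemma 12.** *A ladder has schedule $X$ above $\theta$. After the iteration of width $x\in X$, every link has performed exactly its own iterations of width at least $x$, and the net downward flow on rung $l$ is $\lambda_l(x)$.*

*Proof.* We use induction over $x\in X$ in decreasing order. At the turn of $x$, exactly one of the two links between consecutive layers has a residual path of width at least $x$ from its source to its target. This path is unique and has width $x$.

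A simple $s$-$t$-path of width at least $x$ can therefore pass from a layer to the next only once, and so it never passes back. It must consist of these link paths, joined by the rungs $l$ for which $x$ lies in exactly one of $B_{l-1}$ and $B_l$. By the condition on the loads, these rungs can take $x$ more units in the required direction. So the widest path is unique, has width $x$, and updates the links and rungs as claimed.

After the last element of $X$, no link can be traversed from its source to its target with width above $\theta$. □

Letting the sets $B_l$ count in binary gives the first result.

**Theorem 13.** *For every $k\ge1$ there is an acyclic planar network in which the widest path is unique in every iteration, the algorithm stops after $k$ iterations, and every decomposition of the resulting flow uses at least $2^k-1$ paths.*

*Proof.* Let $X:=\{1,2,4,\dots,2^{k-1}\}$, $\theta:=0$, and $m:=2^k-1$. Let $B_l$ be the subset of $X$ with sum $l$. Use the links $O+(X\setminus B_l)$ and $O+B_l$, and downward rungs of capacity $2^{k-1}$.

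The loads are $\lambda_l(x)=x\lfloor l/x\rfloor-x\lfloor(l-1)/x\rfloor\in\{0,x\}$, so Lemma 12 applies. In the end every rung carries one unit. Lower link $0$ and upper link $m$ have no edges, so every $s$-$t$-path contains exactly one rung. □

For the flow value, the links must admit a large flow without offering shortcuts to the algorithm. We achieve this by using ladders as links.

**Theorem 14.** *For every $k\ge2$ there is an acyclic planar network with $\mathrm{OPT}_k\ge k$ in which every run has $F_k=\mathcal O(k^{2/3}\log k)$.*

*Proof.* Let $\kappa:=\lceil k^{1/3}\rceil$. This time put $\theta_r:=2^{1-2^r}$, so that $\theta_0=1$ and $\theta_{r+1}=\theta_r^2/2$. Let $R$ be minimal with $\theta_R\le1/\kappa$. Then $2^R\le2(1+\log\kappa)$. We prove the following claim by induction on $r=0,\dots,R$.

*For every finite set $W$ of numbers, there is a network that admits an integral flow of value $k$ and has a schedule above $\theta_r$ that is disjoint from $W$ and has sum at most $8\kappa^2(2^r-1)$. The network is acyclic and planar with both terminals on the outer face.*

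For $r=0$, take $k$ parallel unit edges and the empty schedule. Now let $r<R$ and $\theta:=\theta_r>1/\kappa$. Applying the claim twice gives networks $H,H'$ whose schedules $Y,Y'$ are disjoint from each other and from $W$.

*The new widths.* Set $n:=\lceil2\kappa^2/\theta\rceil$ and

$$z_j:=\max\{\theta,\ \kappa\theta-(j-1)\theta^2/4\}+\varepsilon_j\qquad(j=1,\dots,n).$$

Here the rationals $\theta^2/4>\varepsilon_1>\dots>\varepsilon_n>0$ are chosen so that $Z:=\{z_1,\dots,z_n\}$ avoids $W\cup Y\cup Y'$. Then $z_n>\theta$ and $0<z_j-z_{j+1}\le\theta^2/2=\theta_{r+1}$.

The maximum in the definition exceeds $\theta$ for at most $4\kappa/\theta$ indices, and $n\le3\kappa^2/\theta$. Hence

$$\sum_jz_j\;\le\;\tfrac54n\theta+\frac{4\kappa}{\theta}\,\kappa\theta\;\le\;8\kappa^2 .$$

So $X:=Y\cup Y'\cup Z$ has sum at most $8\kappa^2(2^{r+1}-1)$.

*The ladder.* We define sets $\emptyset=C_0,C_1,\dots,C_m=Z$ in rounds $h=n,n-1,\dots,1$. Round $h$ starts from $\{z_{h+1},\dots,z_n\}$. Its first step inserts $z_1$. Its further steps replace $z_j$ by $z_{j+1}$, for $j=1,\dots,h-1$. Put $B_l:=Y'\cup C_l$.

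An insertion gets a downward rung of capacity $z_1$. Its loads are $0$ and finally $z_1$. A replacement of $z_j$ gets an upward rung of capacity $z_j$. Its loads are $0$, $-z_j$, and finally $z_{j+1}-z_j$.

Upper link $l$ is a copy of $H+(Z\setminus C_l)$ for $l<m$, and is $O+Y$ for $l=m$. Lower link $l$ is $O+Y'$ for $l=0$, and is a copy of $H'+C_l$ for $l>0$. By Lemma 12, this ladder has schedule $X$ above $\theta$.

After these $|X|$ iterations, consider the cut formed by the nodes of upper links $0,\dots,m-1$. The edges leaving it are the downward rungs and the edges of lower link $0$ and upper link $m$. All of them are saturated. The edges entering it are the upward rungs, each carrying at most $\theta_{r+1}$. So the ladder even has schedule $X$ above $\theta_{r+1}$.

*The integral flow.* Each of the upper links $0,\dots,m-1$ and lower links $1,\dots,m$ admits an integral flow of any integer value up to $k$. Since $z_1\ge\kappa\theta>1$, the $n$ downward rungs together admit an integral flow of

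$$n\lfloor z_1\rfloor\ge n\kappa\theta/2\ge\kappa^3\ge k$$

units. Hence the ladder admits an integral flow of value $k$, which proves the claim.

For $r=R$, the claim gives $\mathrm{OPT}_k\ge k$. By Lemma 1, every run satisfies

$$F_k\;\le\;8\kappa^2(2^R-1)+k/\kappa\;\le\;16\kappa^2(1+\log\kappa). \qquad\square$$

By Theorem 5, the exponent in Theorem 14 is best possible. We do not know whether its logarithmic factor can be removed, or whether the superexponential growth of Theorem 11 can occur when all widest paths are unique.
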